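\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumptionone}{Assumption 1}
\newtheorem*{assumptiontwo}{Assumption 2$_k$}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title[Closed formulas for Lyapunov exponents]{Closed formulas for Lyapunov exponents of ergodic quantum processes with quantum probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

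\begin{abstract}
An ergodic quantum process arises when a $D$-level system meets a sequence of maximally mixed probes, through random and generally non-unitary operators $V_j$, and the probes are averaged out. We keep the probes and study the singular values of $V_n\cdots V_1$, for arbitrary ergodic noise, under integrability and generic invertibility assumptions. Suppose that the Lyapunov spectrum has a gap with less than a fraction $\frac12(1-\sqrt{1-4/D^2})$ of the exponents above it. We prove that the mean of these exponents is the expectation of an explicit function of a \emph{single} $V_j$, built from determinants by alternating partial transposition and inversion. For a qubit this determines the whole spectrum up to one number, which we compute for single-channel wires with a conserved charge or with uniform random phases. One such model, with qubit probes, has the infinitely many exponents $\pm\frac{\ln 2}{2}(\frac1k+\frac1{k+1})$, $k\ge1$. Near suitable low-rank interactions the formula holds at finite $n$ with a bounded error, which gives a central limit theorem when the mixing coefficients are summable.
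\end{abstract}

\maketitle

\section{Introduction and main results}

Every completely positive map on a $D$-level system can be realized with the help of a \emph{probe}. The probe is a $d$-level system in the maximally mixed state, an operator $V$ acts on system and probe together, and the probe is then discarded. The operator $V$ need not be unitary; a contraction describes loss or post-selection. If $V$ is drawn along an orbit of an ergodic dynamical system, with a fresh probe at each step, one obtains an \emph{ergodic quantum process} in the sense of Movassagh and Schenker \cite{MS}. For eventually strictly positive processes with suitable moments, Pathirana and Schenker \cite{PS} proved a law of large numbers for the logarithms of matrix elements and, for mixing noise, a central limit theorem. Related limit theorems are in \cite{BJM,Ek}.

In these results the classical noise is frozen but the probes are averaged. Here we average over neither. We study
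\[
V^{(n)}=V_n\cdots V_1 ,
\]
where $V_j$ acts on the system and the $j$th probe. This is a product of $D\times D$ matrices with non-commuting entries, and it has $Dd^n$ singular values. For contractions, their squares are the survival probabilities of individual states of system and probes, and the theorems of \cite{PS} describe the mean of these probabilities. The distribution of the growth rates of the singular values converges to a \emph{Lyapunov spectrum}. Existence results of this type are known in great generality \cite{HS,BHL}. Our subject is the values of the exponents.

For ordinary matrices ($d=1$) these values are rarely known. Outside the triangular case, closed formulas usually need independent or free factors with special distributions; see \cite{Ne,Ka,Gr}. In general the exponents depend on the correlations of the noise. For instance, the rate in \cite{PS} is expressed through a limiting eigenmatrix that depends on the entire future.

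Our main result is that quantum probes produce exponents that can be computed. We assume that $V$, and certain rational functions of $V$, are invertible with integrable logarithmic norms, which is a generic condition. Suppose that the spectrum has a gap with a fraction
\[
t<t_\infty=\tfrac12\big(1-\sqrt{1-4/D^2}\,\big)
\]
of the exponents above it. Then the mean of these exponents is given by a finite formula that involves only the law of one factor (Theorem \ref{lln}). In the simplest case, $t=D^{-2}$, it says that the top exponent is
\begin{equation}\label{eq:top}
\frac{1}{Dd}\,\E\ln|\det V^\Gamma| ,
\end{equation}
where $V^\Gamma$ is the partial transpose. No independence, mixing, irreducibility or symmetry is required. Such gaps occur for every $D$, on open sets of interactions of nearly low rank, and there we also obtain a central limit theorem for mixing noise (Theorem \ref{clt}).

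For a qubit, $t_\infty=\frac12$, and the formula leaves at most one number undetermined. We find that number for two classes of single-channel wires with quantum scatterers (Theorem \ref{wires}). This solves, for example, a spin-flip scatterer with Cauchy distributed strength, whatever the correlations of the noise. Although the system and the probes are qubits, that model has infinitely many Lyapunov exponents (Theorem \ref{cauchy}).

Two algebraic ideas come from elsewhere. The first is the castling transform of Sato and Kimura \cite{SK}. Gesmundo, Lysikov and Steffan \cite{GLS} used it to compute the maximal rank of a sum of $D$ tensor products, and this is the closest earlier work on the algebraic side. The rank obstruction that locates the possible gaps below is a limiting form of \cite[Corollary 1.2]{GLS}, and the same fractions appear in Popa's work on subfactors \cite{Po}. We need a version of castling for truncated products of singular values, with an operator inserted. The second idea is the birational map that combines inversion with partial transposition, known from vertex models \cite{BMV}. We use it for arbitrary $V$, without a Yang--Baxter equation.

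The remaining sections are arranged as follows.
\begin{enumerate}
\item \S\ref{sec:statement} defines the model and states the results.
\item \S\ref{sec:background} collects facts on singular values and partial transposes.
\item \S\ref{sec:lln} contains the proof of Theorem \ref{lln} and its corollaries.
\item \S\ref{sec:clt} contains the proof of Theorem \ref{clt}.
\item \S\ref{sec:wires} contains the proofs of Theorems \ref{wires} and \ref{cauchy}.
\end{enumerate}

\section{Formal statement of the main results}\label{sec:statement}

\subsection{Singular values}
All Hilbert spaces are finite dimensional. We write $\|\cdot\|$ for the operator norm, and $\tau$ and $\rk$ for the trace and the rank divided by the dimension. Projections are orthogonal, and $p^\perp=1-p$. If $X$ acts on a space of dimension $r$ and has singular values $\sigma_1\ge\dots\ge\sigma_r$, we put $s_X(v)=\sigma_{\lceil vr\rceil}$ for $0<v\le1$, and
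\begin{equation}
F_X(t)=\int_0^t\ln s_X(v)\,dv ,\qquad \ell(X)=F_X(1)=\frac1r\ln|\det X| .
\end{equation}
The value $-\infty$ is allowed. None of these quantities changes under the \emph{amplification} $X\mapsto X\otimes1$. An operator on some factors of a tensor product is therefore extended by the identity without comment, and the order of the factors is ignored.

\subsection{The process and its Lyapunov spectrum}
Fix $D\ge2$ and $d\ge1$. Let $\theta$ be an ergodic measure preserving map of a probability space $(\Omega,\mathcal F,\mathbb P)$, and let $V:\Omega\to\M_D\otimes\M_d$ be measurable. Let $V_j$ denote $V(\theta^j\omega)$ acting on $\C^D$ and the $j$th copy of $\C^d$, and set $V^{(n)}=V_n\cdots V_1$.

The associated quantum process is the composition $\Phi^{(n)}$ of the maps
\[
\varphi_j(\rho)=(\mathrm{id}\otimes\tau)\big(V_j(\rho\otimes1)V_j^*\big).
\]
A map with Kraus operators $K_a$ is obtained from $V=\sum_aK_a\otimes u_a$, where $\tau(u_a^*u_b)=\delta_{ab}$. The trace of $\Phi^{(n)}(1/D)$ is the mean square singular value $\tau(V^{(n)*}V^{(n)})$.

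\begin{assumptionone}
$V$ is almost surely invertible, and $b:=\E\ln\max(\|V\|,\|V^{-1}\|)<\infty$.
\end{assumptionone}

\begin{lemma}\label{lem:spectrum}
Under Assumption 1 there is a deterministic concave Lipschitz function $f$ on $[0,1]$ such that
\begin{equation}\label{eq:kingman}
\lim_{n\to\infty}\ \sup_{0\le t\le1}\Big|\frac1nF_{V^{(n)}}(t)-f(t)\Big|=0\quad\text{a.s.}
\end{equation}
Moreover, $f(t)=\lim_n\frac1n\E F_{V^{(n)}}(t)\le\E F_V(t)$. Almost surely, the empirical distribution of the numbers $\frac1n\ln\sigma_i(V^{(n)})$ converges weakly to the image $\nu$ of Lebesgue measure on $[0,1]$ under $f'$.
\end{lemma}

We call $\nu$ the \emph{Lyapunov spectrum}. Thus $f(t)/t$ is the mean of the top fraction $t$ of the exponents, and $f(1)=\E\ell(V)$. We call $t\in(0,1)$ a \emph{gap} if $f'(t-)>f'(t+)$. Equivalently, there is an open interval of $\nu$-measure zero with mass $t$ above it.

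\subsection{Law of Large Numbers}
For $X=\sum_{i,j}e_{ij}\otimes X_{ij}$ on $\C^D\otimes\cK$, where the $e_{ij}$ are matrix units, define
\[
X^\Gamma=\sum_{i,j}e_{ji}\otimes X_{ij},\qquad \Ss X=(X^\Gamma)^{-1},
\]
the latter when the inverse exists. Let $z_0=0$, $z_1=1$ and $z_{k+1}=Dz_k-z_{k-1}$, and put $t_k=z_k/(Dz_{k+1})$. Then
\begin{equation}\label{eq:trec}
t_0=0,\qquad t_{k+1}=\frac1{D^2(1-t_k)} .
\end{equation}
The sequence begins $0,\frac1{D^2},\frac1{D^2-1}$ and increases to $t_\infty\le\frac1D$. For $D=2$ we have $z_k=k$ and $t_k=\frac{k}{2(k+1)}$. When $\Ss X,\dots,\Ss^kX$ exist, we set
\begin{equation}\label{eq:chi}
\chi_k(X)=-\sum_{j=1}^k\Big(\frac{z_{k+1-j}}{z_{k+1}}\Big)^2\ell(\Ss^jX).
\end{equation}
In particular, $\chi_0=0$ and $\chi_1(X)=t_1\ell(X^\Gamma)$.

\begin{assumptiontwo}
For $1\le j\le k$, the operator $\Ss^jV$ exists almost surely and $\E\ln^+\|\Ss^jV\|<\infty$.
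\end{assumptiontwo}

\begin{remark}
The entries of $\Ss^jV$ are rational functions of $V$ that are defined at $V=1$, and the logarithm of the modulus of a non-zero polynomial is locally integrable. Hence both $V$ and $V^{-1}$ satisfy Assumptions 1 and 2$_k$, for all $k$, whenever $V$ has a bounded density with compact support. The same is true for Lebesgue almost every constant $V$.
\end{remark}

\begin{theorem}[Law of Large Numbers]\label{lln}
Suppose that Assumption 1 holds.
\begin{enumerate}
\item If $V$ satisfies Assumption 2$_k$, then
\begin{equation}\label{eq:main}
f(t_k)\ \ge\ \E\chi_k(V),\qquad\text{with equality if $t_k$ is a gap.}
\end{equation}
\item If $V^{-1}$ satisfies Assumption 2$_k$, then
\begin{equation}\label{eq:main2}
f(1-t_k)\ \ge\ \E\big[\ell(V)+\chi_k(V^{-1})\big],\qquad\text{with equality if $1-t_k$ is a gap.}
\end{equation}
\item There are no other gaps outside $[t_\infty,1-t_\infty]$. In fact, $f$ is affine on each of the intervals $[t_k,t_{k+1}]$ and $[1-t_{k+1},1-t_k]$.
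\item If $V$ satisfies Assumption 2$_k$ for all $k$, then on $[0,t_\infty]$ the function $f$ is the least concave majorant of the points $(t_k,\E\chi_k(V))$, $k\ge0$, and the point $(t_\infty,f(t_\infty))$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=1$ the gaps are multiples of $1/D$, and these all lie in $[t_\infty,1-t_\infty]$. So the equalities in Theorem \ref{lln} have no classical counterpart. This also shows that on the central interval $f$ is not in general determined by the law of one factor.
\end{remark}

The presence of a gap can sometimes be read off from one factor as well.

\begin{cor}\label{cor:top}
Suppose that Assumption 1 holds and that $\E\ell(V^\Gamma)>\E F_V(t_2)/t_2$. Then the largest Lyapunov exponent is given by eq.\ \eqref{eq:top}, and it is an isolated atom of $\nu$ of mass $D^{-2}$.
\end{cor}

For example, let $d=D$. The inequality holds if $V$ stays sufficiently close to the projection onto a maximally entangled vector, because that projection has normalized rank $t_1<t_2$ and an invertible partial transpose.

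\begin{cor}\label{cor:qubit}
Let $D=2$. Suppose that Assumption 1 holds and that $V$ and $V^{-1}$ satisfy Assumption 2$_k$ for all $k$. Then $f$ is the least concave majorant on $[0,1]$ of the points
\[
\big(t_k,\ \E\chi_k(V)\big),\qquad\big(1-t_k,\ \E[\ell(V)+\chi_k(V^{-1})]\big),\qquad k\ge0,
\]
together with $(\frac12,f(\frac12))$. The last point may be omitted unless $\frac12$ is a gap.
\end{cor}

Theorem \ref{lln} and the two corollaries are proved in \S\ref{sec:lln}.

\subsection{Central Limit Theorem}
Near certain degenerate interactions, the equality in eq.\ \eqref{eq:main} holds for each realization and each $n$, up to a constant. For $W\in\M_D\otimes\M_d$, we write $W_j$ for $W$ acting on the system and the $j$th probe. Let $\alpha_n$ be the strong mixing coefficients of the sequence $(V\circ\theta^j)_{j\ge1}$.

\begin{theorem}[Central Limit Theorem]\label{clt}
Let $k\ge1$, and let $W\in\M_D\otimes\M_d$ satisfy
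\begin{equation}\label{eq:W}
\rk W=\rk(W_2W_1)=t_k .
\end{equation}
Such a $W$ exists for every $D$ and $k$, with a suitable $d$. There are $\delta>0$ and $C<\infty$, depending only on $W$, with the following property. If Assumptions 1 and 2$_k$ hold and $\|V-W\|\le\delta$ almost surely, then $t_k$ is a gap and, almost surely,
\begin{equation}\label{eq:bounded}
\Big|F_{V^{(n)}}(t_k)-\sum_{j=1}^n\chi_k(V_j)\Big|\le C\qquad\text{for all }n\ge1 .
\end{equation}
If also $\sum_n\alpha_n<\infty$, then $n^{-1/2}\big(F_{V^{(n)}}(t_k)-n\E\chi_k(V)\big)$ converges in distribution to a centered normal law with variance
\[
\sigma^2=\operatorname{Var}\chi_k(V_1)+2\sum_{j\ge2}\operatorname{Cov}\big(\chi_k(V_1),\chi_k(V_j)\big)\ \ge0 .
\]
\end{theorem}

The proof is in \S\ref{sec:clt}. We do not know whether the central limit theorem holds at every gap $t_k$.

\subsection{Single-channel wires}
Let $D=2$ and $J=\diag(1,-1)\otimes1$. We call the process a \emph{wire} if $V^*JV=J$ almost surely. Then $V$ is the transfer matrix of a current conserving scatterer with $d$ internal states. Write $A(X)$ for the upper left block of $X$. The transmission eigenvalues of $n$ scatterers are the eigenvalues of $|A(V^{(n)})|^{-2}$. By eq.\ \eqref{eq:polar} below, their decay rates are twice the exponents in the upper half of $\nu$.

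\begin{theorem}\label{wires}
Consider a wire that satisfies Assumptions 1 and 2$_k$ for all $k$, and one of the following conditions.
\begin{enumerate}
\item[(a)] \emph{Conserved charge:} $V$ commutes with $\diag(0,1)\otimes1+1\otimes\mathsf N$ for some self-adjoint $\mathsf N\in\M_d$.
\item[(b)] \emph{Random phases:} $V_j=\diag(1,w_j)\tilde V_j$, where the $w_j$ are independent, uniform on the unit circle, and independent of the sequence $(\tilde V_j)$.
\end{enumerate}
Then $\nu$ is symmetric about $0$. On $[0,\frac12]$ the function $f$ is the least concave majorant of the points
\[
\big(t_k,\ \E\chi_k(V)\big),\quad k\ge0,\qquad\text{and}\qquad\big(\tfrac12,\ \tfrac12\E\ell(A(V))\big).
\]
In particular, $\nu$ is determined by the law of one factor.
\end{theorem}

The simplest non-commutative scatterer reflects the particle only by flipping a spin $\frac12$. Its transfer matrix is
\begin{equation}\label{eq:flip}
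V=\exp\big(\kappa\,(e_{12}\otimes e_{21}+e_{21}\otimes e_{12})\big),\qquad\kappa\in\mathbb R .
\end{equation}

\begin{theorem}\label{cauchy}
Let $D=d=2$ and let $V$ be given by eq.\ \eqref{eq:flip}.
\begin{enumerate}
\item If $(\kappa_j)$ is any stationary ergodic sequence for which $\sinh\kappa_1$ has the standard Cauchy distribution, then
\[
\nu=\sum_{k=1}^\infty\frac{\delta_{\lambda_k}+\delta_{-\lambda_k}}{2k(k+1)},\qquad\lambda_k=\frac{\ln2}{2}\Big(\frac1k+\frac1{k+1}\Big).
\]
\item If $\kappa$ is constant and $\frac1\pi\arctan\sinh\kappa$ is irrational, then $\nu$ has infinitely many atoms.
\end{enumerate}
\end{theorem}

Theorems \ref{wires} and \ref{cauchy} are proved in \S\ref{sec:wires}.

\section{Background results: singular values, partial transposes, and subadditivity}\label{sec:background}

\subsection{Inequalities for singular values}
The following inequalities of Weyl and Horn are standard \cite[Chapter 3]{HJ}:
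\begin{gather}
s_{AXB}\le\|A\|\,\|B\|\,s_X,\qquad|s_{X+R}-s_X|\le\|R\|,\qquad s_{X+R}(v+\rk R)\le s_X(v),\label{eq:weyl}\\
F_{XY}\le F_X+F_Y .\label{eq:horn}
\end{gather}
Jacobi's identity for complementary minors states that, for invertible $X$ and projections $p,q$ with $\tau(p)=\tau(q)=v$,
\begin{equation}\label{eq:jacobi}
F_{qXp}(v)=\ell(X)+F_{p^\perp X^{-1}q^\perp}(1-v).
\end{equation}
We also use the Legendre transform
\begin{equation}\label{eq:G}
G_X(a):=\max_{0\le t\le1}\big[F_X(t)-ta\big]=\int_0^1(\ln s_X(v)-a)^+\,dv .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:spectrum}]
By eq.\ \eqref{eq:horn} and invariance under amplification, $F_{V^{(n)}}(t)$ is an integrable subadditive cocycle for each $t$. Kingman's theorem \cite{Ki} gives $\frac1nF_{V^{(n)}}(t)\to\inf_n\frac1n\E F_{V^{(n)}}(t)$, almost surely and in $L^1$. The functions $\frac1nF_{V^{(n)}}$ are concave. Their Lipschitz constants are at most $\frac1n\sum_{j\le n}\ln\max(\|V_j\|,\|V_j^{-1}\|)$, which tends to $b$. So convergence at rational $t$ implies uniform convergence. By concavity, $\frac1n\ln s_{V^{(n)}}(v)\to f'(v)$ wherever $f'(v)$ exists, which proves the last claim.
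\end{proof}

\subsection{Additivity of $\chi_k$}
Let $X$ act on $\C^D\otimes\cK$ and $X'$ on $\C^D\otimes\cK'$, where $\cK$ and $\cK'$ are different tensor factors. The entries of $X$ commute with those of $X'$, so $(X'X)^\Gamma=X^\Gamma X'^\Gamma$. Whenever the right hand sides exist, it follows that
\begin{equation}\label{eq:additive}
\Ss^j(X'X)=(\Ss^jX')(\Ss^jX),\qquad\chi_k(X'X)=\chi_k(X')+\chi_k(X).
\end{equation}
Eq.\ \eqref{eq:chi} is equivalent to $\chi_0=0$ and the recursion
\begin{equation}\label{eq:chirec}
\chi_{k+1}(X)=(Dt_{k+1})^2\big[\chi_k(\Ss X)-\ell(\Ss X)\big].
\end{equation}
Together with eq.\ \eqref{eq:trec}, this gives $\chi_k(cX)=\chi_k(X)+t_k\ln|c|$ for scalars $c\ne0$.

Finally, $-\ln(D^2\|\Ss^{j-1}V\|)\le\ell(\Ss^jV)\le\ln\|\Ss^jV\|$. Hence $\chi_k(V)$ is integrable under Assumptions 1 and 2$_k$.

\section{Proof of the Law of Large Numbers}\label{sec:lln}

The quantity $F_X(t)$ measures the largest minor of $X$ of relative size $t$. We introduce a restricted class of minors, in which the rows and columns are selected without access to the probes. At the sizes $t_k$, the largest restricted minor can be evaluated up to a constant. We then show that at a gap the restriction costs only $o(n)$.

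\subsection{Test pairs}
Let $u\in[0,1]$ be rational. A \emph{test pair of size $u$} consists of a projection $p$ on $\C^D\otimes\cH$ and a projection $q$ on $\C^D\otimes\cH'$ with $\tau(p)=\tau(q)=u$. Here $\cH$ and $\cH'$ are arbitrary non-zero auxiliary spaces. If $X$ acts on $\C^D\otimes\cK$, we form $qXp$ on $\C^D\otimes\cH\otimes\cK\otimes\cH'$. For rational $\eps\ge0$ we define
\[
H_X(u,\eps)=\sup F_{qXp}\big((u-\eps)^+\big),
\]
where the supremum is over all test pairs of size $u$. Note that $H_X(0,\eps)=0$ and $H_X(u,0)\le F_X(u)$.

\begin{lemma}[Inversion]\label{lem:inv}
If $X$ is invertible and $0\le\eps\le u$, then
\[
H_X(u,\eps)\le\ell(X)+H_{X^{-1}}(1-u,\eps)+2\eps\ln^+\|X^{-1}\| .
\]
\end{lemma}

\begin{proof}
Let $(p,q)$ be a test pair of size $u$. After amplifying $\cH$, we may assume that $\eps$ times the total dimension is an integer. Choose projections $\hat p\le p$ and $\hat q\le q$ on the total space, of normalized trace $u-\eps$, that are spanned by leading right and left singular vectors of $qXp:\ran p\to\ran q$. By eq.\ \eqref{eq:jacobi},
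\[
F_{qXp}(u-\eps)=F_{\hat qX\hat p}(u-\eps)=\ell(X)+F_M(1-u+\eps),\qquad M=\hat p^\perp X^{-1}\hat q^\perp .
\]
The operator $M$ differs from $M'=p^\perp X^{-1}q^\perp$ by an operator of normalized rank at most $2\eps$. Thus $s_M(v+2\eps)\le s_{M'}(v)$. Using $s_M\le\|X^{-1}\|$ on $(0,2\eps]$, we obtain
\[
F_M(1-u+\eps)\le2\eps\ln^+\|X^{-1}\|+F_{M'}\big((1-u-\eps)^+\big).
\]
The lemma follows because $(q^\perp,p^\perp)$ is a test pair of size $1-u$.
\end{proof}

\begin{lemma}[Transposition]\label{lem:transp}
Let $u>0$ and $c=(Du)^2$. Every test pair of size $u$ satisfies $\rk(qXp)\le c$. If $u\ge D^{-2}$ and $0\le\eps\le u$, then
\[
H_X(u,\eps)\le c\,H_{X^\Gamma}\Big(\frac uc,\frac\eps c\Big)+\ln D .
\]
\end{lemma}

\begin{proof}
Let $P=\ran p\subset\C^D\otimes\cH$ and $Q=\ran q\subset\C^D\otimes\cH'$. Define contractions $A_j:P\to\cH$ and $B_i:\cH'\to Q$ by
\[
\xi=\sum_je_j\otimes A_j\xi\quad(\xi\in P),\qquad B_i\eta=q(e_i\otimes\eta)\quad(\eta\in\cH').
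\]
The non-zero singular values of $qXp$ are those of
\[
M=\sum_{i,j}A_j\otimes X_{ij}\otimes B_i\ :\ P\otimes\cK\otimes\cH'\to\cH\otimes\cK\otimes Q .
\]
Define $A:\C^D\otimes P\to\cH$ by $A(e_j\otimes\xi)=A_j\xi$, and $B:\cH'\to\C^D\otimes Q$ by $B\eta=\sum_ie_i\otimes B_i\eta$. Both have norm at most $\sqrt D$, and
\[
M=A\,X^\Gamma B ,
\]
where $X^\Gamma$ acts on $\C^D\otimes P\otimes\cK\otimes Q$. Since $\dim P=Du\dim\cH$ and $\dim Q=Du\dim\cH'$, the dimension of this space is $c$ times that of the space on which $qXp$ acts. This proves the rank bound.

We have
\[
\frac{\dim\cH}{\dim(\C^D\otimes P)}=\frac{\dim\cH'}{\dim(\C^D\otimes Q)}=\frac1{D^2u}=\frac uc .
\]
If $u\ge D^{-2}$, this ratio is at most $1$. We can then choose a projection $p'$ on $\C^D\otimes Q$ of rank $\dim\cH'$ with $p'B=B$, and a projection $q'$ on $\C^D\otimes P$ of rank $\dim\cH$ with $Aq'=A$. They form a test pair of size $u/c$, and $\sigma_i(M)\le D\sigma_i(q'X^\Gamma p')$. In normalized form,
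\[
s_{qXp}(v)\le D\,s_{q'X^\Gamma p'}(v/c),\qquad0<v\le u .
\]
Take logarithms and integrate over $(0,u-\eps]$.
\end{proof}

\begin{prop}\label{prop:eval}
For each $k$ there is $\eps_k>0$ with the following property. If $\Ss X,\dots,\Ss^kX$ exist and $0\le\eps\le\eps_k$, then
\begin{align}
H_X(t_k,\eps)&\le\chi_k(X)+k\ln D+2\eps\sum_{j=1}^k\ln^+\|\Ss^jX\| ,\label{eq:upper}\\
H_X(t_k,0)&\ge\chi_k(X)-k\ln D .\label{eq:lower}
\end{align}
\end{prop}

\begin{proof}
Both bounds are trivial for $k=0$, with $\eps_0=1$. Suppose that they hold for $k$. Put $c=(Dt_{k+1})^2\le1$ and $\eps_{k+1}=\min(t_{k+1},c\eps_k)$. By eq.\ \eqref{eq:trec}, $t_{k+1}/c=1-t_k$. Lemma \ref{lem:transp} for $X$ and Lemma \ref{lem:inv} for $X^\Gamma$ give
\[
H_X(t_{k+1},\eps)\le c\big[H_{\Ss X}(t_k,\eps/c)-\ell(\Ss X)\big]+2\eps\ln^+\|\Ss X\|+\ln D .
\]
The induction hypothesis and eq.\ \eqref{eq:chirec} now yield eq.\ \eqref{eq:upper} for $k+1$.

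For the other direction, apply Lemma \ref{lem:inv} to $\Ss X$ at $u=t_k$. Then apply Lemma \ref{lem:transp} to $X^\Gamma$ at $u=1-t_k$, where $(Du)^2=1/c$. This gives
\[
H_{\Ss X}(t_k,0)-\ell(\Ss X)\le H_{X^\Gamma}(1-t_k,0)\le c^{-1}H_X(t_{k+1},0)+\ln D ,
\]
and eq.\ \eqref{eq:lower} for $k+1$ follows in the same way.
\end{proof}

The constants in Proposition \ref{prop:eval} do not depend on $\dim\cK$. This is what allows us to apply it to $V^{(n)}$.

\subsection{Test pairs from the past and the future}
In this subsection only Assumption 1 is used. Given integers $N\ge1$ and $m\in\{0,1\}$, write
\[
V^{((2N+m)n)}=ZYX ,
\]
where $X$ is the product of the first $Nn$ factors, $Y$ of the next $mn$, and $Z$ of the last $Nn$. For $m=0$ we have $Y=1$. By stationarity, eq.\ \eqref{eq:kingman} holds in probability for each of these blocks. We pass to a subsequence of $n$ along which it holds almost surely for the blocks and for their product. We then fix an $\omega$ at which these limits hold, and at which Birkhoff's theorem holds for the finitely many integrable functions used below. All $o(n)$ terms refer to this subsequence. For a projection $p$ and $L>0$, put $p_L=p+e^{-L}p^\perp$.

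\begin{lemma}\label{lem:flank}
Let $t\in(0,1)$ and $\lambda=f'(t+)$. Suppose that $u\in(0,t)$ is rational and that $f'(u+)>\lambda+h$ for some $h>0$. Put $L=Nhn$. Then for large $n$ there is a test pair $(p,q)$ of size $u$ with
\[
F_{q_LYp_L}(t)\ge mnf(t)-2L(t-u)-o(n).
\]
\end{lemma}

\begin{proof}
Let $\cH$ and $\cH'$ be the spaces of the probes in $X$ and in $Z$, amplified so that projections of normalized trace $u$ exist. Let $p$ and $q$ be such projections, spanned by leading left singular vectors of $X$ and by leading right singular vectors of $Z$, respectively. Then
\[
X=e^Lp_LX',\qquad Z=e^LZ'q_L ,
\]
where $X'=(e^{-L}p+p^\perp)X$ and $Z'=Z(e^{-L}q+q^\perp)$.

Put $a=Nn\lambda$. By eq.\ \eqref{eq:kingman} and concavity, $\liminf\frac1{Nn}\ln s_X(u)\ge f'(u+)$. Hence $\ln s_X(u)\ge a+L$ for large $n$. The singular values of $X'$ are those of $X$ with the leading fraction $u$ multiplied by $e^{-L}$, and the modified values are still at least $e^a$. By eq.\ \eqref{eq:G}, $G_{X'}(a)=G_X(a)-Lu$. The maximum of $f(v)-v\lambda$ is attained at $v=t$, so $G_X(a)=Nn(f(t)-t\lambda)+o(n)$. Therefore
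\[
F_{X'}(t)\le G_{X'}(a)+ta=Nnf(t)-Lu+o(n).
\]
The same bound holds for $Z'$. Now eq.\ \eqref{eq:horn} gives
\[
(2N+m)nf(t)-o(n)\le F_{ZYX}(t)\le2Lt+F_{Z'}(t)+F_{q_LYp_L}(t)+F_{X'}(t),
\]
which proves the lemma.
\end{proof}

We use Lemma \ref{lem:flank} twice. With $m=0$ it restricts the points where $f$ can bend.

\begin{lemma}\label{lem:affine}
The function $f$ is affine on each $[t_k,t_{k+1}]$ and each $[1-t_{k+1},1-t_k]$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of $t\in(0,1)$ for which there are rationals $u_i\to t$ and $\eps_i\to0$ with $H_1(u_i,\eps_i)>-\infty$. Here the subscript is the identity on $\C^D$, and the inequality says that some test pair of size $u_i$ has $\rk(qp)\ge u_i-\eps_i$.

Let $t\in\mathcal T$. Lemma \ref{lem:inv} shows that $1-t\in\mathcal T$. Lemma \ref{lem:transp} shows that $t\le(Dt)^2$, that is, $t\ge t_1$. It also shows that $1/(D^2t)\in\mathcal T$ if $t>t_1$. For $k\ge1$, the map $t\mapsto1-1/(D^2t)$ sends $(t_k,t_{k+1})$ onto $(t_{k-1},t_k)$. By induction, $\mathcal T$ misses all the intervals $(t_k,t_{k+1})$, and hence also their reflections.

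It remains to show that $\mathcal T$ meets every open interval $I\subset(0,1)$ on which $f$ is not affine. The function $f'(\cdot+)$ is non-increasing, right continuous, and not constant on $I$. So there is $t\in I$ with $f'(u+)>f'(t+)$ for all $u<t$. Fix a rational $u\in(0,t)$, and apply Lemma \ref{lem:flank} with $m=0$, $N=1$ and a small $h$. We have $\|q_Lp_L\|\le1$ and $\|q_Lp_L-qp\|\le2e^{-L}$. With $r=\rk(qp)\le u$, eq.\ \eqref{eq:weyl} gives
\[
-2L(t-u)-o(n)\le F_{q_Lp_L}(t)\le(t-r)(\ln2-L).
\]
Since $L=hn$, it follows that $t-r\le3(t-u)$ for large $n$. Letting $u\uparrow t$ shows that $t\in\mathcal T$.
\end{proof}

With $m=1$, Lemma \ref{lem:flank} shows that test pairs detect the full growth rate at a gap.

\begin{lemma}\label{lem:gap}
Let $t$ be a rational gap, and let $m=1$. There are $N$ and $K<\infty$ such that, for every rational $\eps\in(0,t)$,
\[
H_Y(t,\eps)\ge n\big(f(t)-K\eps\big)-o(n).
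\]
\end{lemma}

\begin{proof}
Put $\lambda=f'(t+)$ and $h=\frac12(f'(t-)-\lambda)>0$. Choose $N$ with $b-Nh<\lambda$. Given $\eps$, choose a rational $u\in(0,t)$ with $2N(t-u)\le\eps$. Lemma \ref{lem:flank} provides a test pair of size $u$ for which $M=q_LYp_L$ satisfies
\begin{equation}\label{eq:Mlower}
F_M(t)\ge n\big(f(t)-h\eps\big)-o(n).
\end{equation}
On the other hand, $s_M\le s_Y$ and $f$ is concave, so
\[
F_M(t-\eps)\le F_Y(t-\eps)\le n\big(f(t)-(\lambda+2h)\eps\big)+o(n).
\]
Subtracting, we obtain
\[
\eps\ln s_M(t-\eps)\ge F_M(t)-F_M(t-\eps)\ge n\eps(\lambda+h)-o(n).
\]
Since $\ln\|Y\|\le nb+o(n)$, our choice of $N$ gives
\[
\|M-qYp\|\le2e^{-L}\|Y\|\le e^{n\lambda}\le\tfrac12s_M(t-\eps)
\]
for large $n$. Hence $s_{qYp}\ge\frac12s_M$ on $(0,t-\eps]$. With eq.\ \eqref{eq:Mlower}, this yields
\begin{align*}
F_{qYp}(t-\eps)&\ge F_M(t-\eps)-\ln2\\
&\ge F_M(t)-\eps\ln\|Y\|-\ln2\ \ge\ n\big(f(t)-(h+b)\eps\big)-o(n).
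\end{align*}
Finally, amplify and enlarge $p$ and $q$ to a test pair of size $t$. This does not decrease the singular values of $qYp$. The lemma follows with $K=h+b$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{lln}]
(1) By eqs.\ \eqref{eq:lower} and \eqref{eq:additive},
\[
F_{V^{(n)}}(t_k)\ge H_{V^{(n)}}(t_k,0)\ge\sum_{j=1}^n\chi_k(V_j)-k\ln D .
\]
Birkhoff's theorem gives $f(t_k)\ge\E\chi_k(V)$.

Now suppose that $t_k$ is a gap. Lemma \ref{lem:gap} bounds $H_Y(t_k,\eps)$ from below, and eq.\ \eqref{eq:upper} bounds it from above. By eq.\ \eqref{eq:additive} and Birkhoff's theorem,
\[
\chi_k(Y)=n\E\chi_k(V)+o(n),\qquad\ln^+\|\Ss^jY\|\le n\E\ln^+\|\Ss^jV\|+o(n).
\]
Dividing by $n$ and passing to the limit, we find that
\[
f(t_k)-K\eps\le\E\chi_k(V)+2\eps\sum_{j=1}^k\E\ln^+\|\Ss^jV\|
\]
for all small rational $\eps>0$. Let $\eps\to0$.

(2) Lemma \ref{lem:inv}, applied to an invertible $X$ and to $X^{-1}$, gives
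\begin{align*}
H_X(1-t_k,\eps)&\le\ell(X)+H_{X^{-1}}(t_k,\eps)+2\eps\ln^+\|X^{-1}\| ,\\
H_X(1-t_k,0)&\ge\ell(X)+H_{X^{-1}}(t_k,0).
\end{align*}
The inverse of a block of factors is a product of the $V_j^{-1}$, which act on different probes. So eq.\ \eqref{eq:additive} applies to it. The proof of (1) can now be repeated, with Proposition \ref{prop:eval} applied to $(V^{(n)})^{-1}$ and to $Y^{-1}$.

(3) This is Lemma \ref{lem:affine}.

(4) By (1), $f$ is a concave majorant of the given points. Let $g$ be another one. By the equality in (1), $g\ge f$ on the closed set consisting of $0$, $t_\infty$ and the gaps between them. By (3), $f$ is affine on each complementary interval of this set in $[0,t_\infty]$. Since $g$ is concave, $g\ge f$ there too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:top}]
The hypothesis implies that $\E\ell(V^\Gamma)>-\infty$. Since $\|\Ss V\|\le\|V^\Gamma\|^{Dd-1}/|\det V^\Gamma|$, Assumption 2$_1$ holds. By Theorem \ref{lln} and Lemma \ref{lem:spectrum},
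\[
\frac{f(t_1)}{t_1}\ge\E\ell(V^\Gamma)>\frac{\E F_V(t_2)}{t_2}\ge\frac{f(t_2)}{t_2}.
\]
As $f$ is affine on $[0,t_1]$ and on $[t_1,t_2]$, the point $t_1$ is a gap. So the slope of $f$ on $[0,t_1]$ equals $\E\ell(V^\Gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qubit}]
Let $S$ be the closure of the set consisting of $0$, $1$ and all gaps. Since $t_\infty=\frac12$, Theorem \ref{lln}(3) shows that $f$ is affine on each complementary interval of $S$. By parts (1) and (2), $f$ majorizes the listed points, and any concave majorant $g$ of them satisfies $g\ge f$ at $0$, at $1$ and at every gap. The point $(\frac12,f(\frac12))$ is needed for this only if $\frac12$ is a gap. Since $g$ is continuous at $\frac12$, the only possible accumulation point of the gaps, we have $g\ge f$ on $S$. By concavity, $g\ge f$ everywhere.
\end{proof}

\section{Proof of the Central Limit Theorem}\label{sec:clt}

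Write $t=t_k$. We first construct $W$. By eq.\ \eqref{eq:lower} with $X=1$, some test pair $(p,q)$ of size $t$ has $\rk(qp)=t$. After amplification we may identify both $\cH$ and $\cH'$ with $\C^d$ for some $d$. A partial isometry $W$ with initial projection $q$ and final projection $p$ then satisfies eq.\ \eqref{eq:W}.

Now let $W$ be any operator satisfying eq.\ \eqref{eq:W}. We use the usual invariant cone argument for a dominated splitting. Work with the probes $0,1,\dots,n+1$. Let $p_j$ be the projection onto $\ran W_j$, and let $q_j$ be the projection onto $(\ker W_j)^\perp$. By eq.\ \eqref{eq:W}, for $0\le j\le n$ the total space is the direct sum
\begin{equation}\label{eq:split}
\ran W_j\oplus\ker W_{j+1}.
\end{equation}
Each of these splittings is an amplification of one fixed splitting. So the norms of the associated idempotents do not depend on $j$ or $n$. For the same reason there is $\mu>0$, depending only on $W$, such that $\|W_{j+1}x\|\ge3\mu\|x\|$ for $x\in\ran W_j$.

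For a vector $\psi$, let $(x_j,y_j)$ be the components of $V^{(j)}\psi$ in eq.\ \eqref{eq:split}, with $V^{(0)}=1$. If $\delta$ is small enough, then
\begin{equation}\label{eq:step}
\max\big(\|x_{j+1}-W_{j+1}x_j\|,\ \|y_{j+1}\|\big)\le\mu\max\big(\|x_j\|,\|y_j\|\big).
\end{equation}
Consequently
\begin{equation}\label{eq:cone}
\|y_j\|\le\|x_j\|\quad\Longrightarrow\quad\|x_{j+1}\|\ge2\mu\|x_j\|\ \text{ and }\ \|y_{j+1}\|\le\|x_{j+1}\| .
\end{equation}
Write the map $(x_0,y_0)\mapsto(x_n,y_n)$ as a block matrix $(T_{ab})_{a,b=1,2}$. Taking $y_0=0$ in eq.\ \eqref{eq:cone} shows that $T_{11}$ is invertible, with
\[
\|T_{11}^{-1}\|\le(2\mu)^{-n},\qquad\|T_{21}T_{11}^{-1}\|\le1 .
\]
Next take $x_0=-T_{11}^{-1}T_{12}y_0$, so that $x_n=0$. Eq.\ \eqref{eq:cone} forces $\|x_j\|\le\|y_j\|$ for all $j$, and then eq.\ \eqref{eq:step} gives $\|y_n\|\le\mu^n\|y_0\|$. With $T'=T_{22}-T_{21}T_{11}^{-1}T_{12}$, this means that
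\[
\|T_{11}^{-1}T_{12}\|\le1,\qquad\|T'\|\le\mu^n .
\]
We have the factorization
\[
\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}
=\begin{pmatrix}1&0\\T_{21}T_{11}^{-1}&1\end{pmatrix}
\begin{pmatrix}T_{11}&0\\0&T'\end{pmatrix}
\begin{pmatrix}1&T_{11}^{-1}T_{12}\\0&1\end{pmatrix}.
\]
It shows that the singular values of $V^{(n)}$ agree with those of $T_{11}\oplus T'$ up to factors that are bounded above and below in terms of $W$. The leading fraction $t$ of the latter are the singular values of $T_{11}$. Therefore $f'(t-)\ge\ln(2\mu)>\ln\mu\ge f'(t+)$, so $t$ is a gap, and
\[
F_{V^{(n)}}(t)=t\,\ell(|T_{11}|)+O(1).
\]

On $\ran p_0$ we have $q_{n+1}V^{(n)}=q_{n+1}T_{11}$, and $q_{n+1}$ is bounded below by $3\mu/\|W\|$ on $\ran W_n$. Since $(p_0,q_{n+1})$ is a test pair of size $t$ for $V^{(n)}$,
\[
F_{V^{(n)}}(t)\ge H_{V^{(n)}}(t,0)\ge F_{q_{n+1}V^{(n)}p_0}(t)\ge F_{V^{(n)}}(t)-O(1).
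\]
Proposition \ref{prop:eval} with $\eps=0$ and eq.\ \eqref{eq:additive} now give eq.\ \eqref{eq:bounded}.

For small $\delta$ the random variable $F_V(t)$ is bounded, because $s_W(t)>0$. By eq.\ \eqref{eq:bounded} with $n=1$, so is $\chi_k(V)$. A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem, with variance equal to the absolutely convergent sum of its covariances \cite[Theorem 18.5.4]{IL}. If that sum vanishes, the normalized sums tend to $0$ in $L^2$. Applying this to $\chi_k(V_j)$ completes the proof of Theorem \ref{clt}.\qed

\section{Single-channel wires}\label{sec:wires}

\begin{proof}[Proof of Theorem \ref{wires}]
Every $X$ on $\C^2\otimes\C^r$ with $X^*JX=J$ has a decomposition
\begin{equation}\label{eq:polar}
X=\begin{pmatrix}u_1&0\\0&u_2\end{pmatrix}
\begin{pmatrix}\cosh x&\sinh x\\ \sinh x&\cosh x\end{pmatrix}
\begin{pmatrix}u_3&0\\0&u_4\end{pmatrix},
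\end{equation}
with unitary $u_i$ and $x=\diag(x_1,\dots,x_r)\ge0$; see \cite{Be}. The singular values of $X$ are $e^{\pm x_i}$, and those of $A(X)$ are $\cosh x_i$. Hence $\nu$ is symmetric, and
\[
\big|F_X(\tfrac12)-\tfrac12\ell(A(X))\big|\le\tfrac12\ln2 .
\]
By Lemma \ref{lem:spectrum} and Theorem \ref{lln}(4), it is enough to show that
\begin{equation}\label{eq:A}
\E\,\ell\big(A(V^{(n)})\big)=n\,\E\,\ell\big(A(V)\big).
\end{equation}
Put $K(w)=\diag(1,w)$, acting on the system.

In case (a), $K(w)^{-1}VK(w)=w^{\mathsf N}Vw^{-\mathsf N}$ for $w>0$. Therefore
\[
K(w)V_n\,K(w)V_{n-1}\cdots K(w)V_1=K(w)^n\,gV^{(n)}g^{-1},\qquad g=\bigotimes_{j=1}^nw^{(j-1)\mathsf N}.
\]
The upper left block of the right hand side is similar to $A(V^{(n)})$. As $w\to0$, the upper left block of the left hand side tends to $\bigotimes_jA(V_j)$. Comparing determinants gives $\ell(A(V^{(n)}))=\sum_j\ell(A(V_j))$.

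In case (b) we average over the phases, as in \cite{ATAF}. For $|w_j|\le1$, let
\[
X(w)=K(w_n)\tilde V_n\cdots K(w_1)\tilde V_1 .
\]
Since $K(w_j)^*JK(w_j)\ge J$, we have $X(w)^*JX(w)\ge J$. The upper left block of this inequality gives $A(X(w))^*A(X(w))\ge1$. So the polynomial $\det A(X(w))$ has no zero in the closed polydisc, and $\ell(A(X(w)))$ is harmonic in each variable. Its mean over the torus is its value at $w=0$, which is $\sum_j\ell(A(\tilde V_j))$. Since $A(\tilde V_j)=A(V_j)$, eq.\ \eqref{eq:A} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
Let $R(x,y,z)$ act as $x$ on $e_1\otimes e_1$ and on $e_2\otimes e_2$, and as $\left(\begin{smallmatrix}y&z\\z&y\end{smallmatrix}\right)$ on the span of $e_1\otimes e_2$ and $e_2\otimes e_1$. Then $V=R(1,\cosh\kappa,\sinh\kappa)$. The exponent in eq.\ \eqref{eq:flip} is self-adjoint and anticommutes with $J$, so the process is a wire. Condition (a) holds with $\mathsf N=\diag(0,1)$, and $A(V)=\diag(1,\cosh\kappa)$.

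To iterate $\Ss$ we use the trigonometric parametrization of the six-vertex model \cite{Ba}. Let $\eta=\arctan\sinh\kappa$. In both parts of the theorem, $\eta/\pi$ is almost surely irrational. Put
\[
c_j=\cos j\eta\ne0,\qquad L_j=\ln|c_j|,\qquad R_j=R(c_{j+1},c_j,\sin\eta).
\]
Then $V=R_0/c_1$ and $\frac12\ell(A(V))=-\frac14L_1$.

Write $\cong$ for conjugacy by a unitary on the probe. Such a conjugation commutes with $\Ss$ and preserves norms and $\chi_k$. Conjugating by Pauli matrices shows that
\[
R(x,y,z)^\Gamma\cong R(y,x,z),\qquad R(x,y,z)\cong R(x,y,-z).
\]
From the identity $c_{j+1}^2-\sin^2\eta=c_jc_{j+2}$ we obtain
\begin{equation}\label{eq:cross}
\Ss R_j\cong\frac{R_{j+1}}{c_jc_{j+2}},\qquad\ell(\Ss R_j)=-\tfrac14\big(3L_j+L_{j+2}\big).
\end{equation}
So $\Ss^jV$ exists, and it is conjugate to $R_j$ times a product of integer powers of the $c_i$. The $L_i$ are integrable in both parts of the theorem, $\|R_j\|\le2$, and $\ln\|V^{\pm1}\|=|\kappa|\le\ln2-L_1$. Thus Assumptions 1 and 2$_k$ hold for all $k$.

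Let $y_k(j)=4(k+1)^2\chi_k(R_j)$. Eqs.\ \eqref{eq:chirec} and \eqref{eq:cross}, with the scaling rule for $\chi_k$, give
\begin{align*}
y_{k+1}(j)&=y_k(j+1)-2k(k+1)(L_j+L_{j+2})+(k+1)^2(3L_j+L_{j+2})\\
&=y_k(j+1)+(k+1)(k+3)L_j-(k^2-1)L_{j+2}.
\end{align*}
Since $y_0=0$, induction on $k$ shows that
\[
y_k(j)=k(k+2)L_j+(k^2-1)L_{j+1}+L_{j+k+1}.
\]
Taking $j=0$ and using $\chi_k(V)=\chi_k(R_0)-t_kL_1$, we arrive at
\begin{equation}\label{eq:chiflip}
\chi_k(V)=-\frac{L_1}{4}+\frac{L_{k+1}}{4(k+1)^2}.
\end{equation}

(1) Here $\eta$ is uniform on $(-\frac\pi2,\frac\pi2)$, so $\E L_j=-\ln2$ for every $j\ge1$. Hence
\[
\E\chi_k(V)=\frac{\ln2}{4}\Big(1-\frac1{(k+1)^2}\Big)=t_k(1-t_k)\ln2,\qquad\tfrac12\E\ell(A(V))=\frac{\ln2}4 .
\]
All the points in Theorem \ref{wires} lie on the concave parabola $t(1-t)\ln2$, so $f$ interpolates them linearly. The interval $[t_{k-1},t_k]$ has length $\frac1{2k(k+1)}$, and the slope of $f$ on it is $(1-t_k-t_{k-1})\ln2=\lambda_k$. The other half of $\nu$ follows by symmetry.

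(2) By Theorem \ref{wires} and eq.\ \eqref{eq:chiflip},
\[
f(\tfrac12)-\chi_k(V)=\frac{|L_{k+1}|}{4(k+1)^2}>0\qquad\text{for all }k\ge0 .
\]
Suppose that there are only finitely many gaps below $\frac12$. Let $t_j$ be the last one, with $j=0$ if there is none. Then $f(t_j)=\chi_j(V)<f(\frac12)$, so $f$ is affine on $[t_j,\frac12]$ with some slope $\lambda>0$. For every $k\ge j$ we obtain
\[
\frac{\lambda}{2(k+1)}=f(\tfrac12)-f(t_k)\le\frac{|L_{k+1}|}{4(k+1)^2}.
\]
This is impossible, because $|\cos(k+1)\eta|\ge\frac12$ for infinitely many $k$. So there are infinitely many gaps, and by Theorem \ref{lln}(3) the measure $\nu$ has infinitely many atoms.
\end{proof}

\end{document}
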